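# Classifying Is Not Ranking: The Limits of Fixed-Dimension Vector Models in Semantic Matchmaking with Unbounded Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

A logic-based matchmaker ranks offers by the number of requirements that must be hypothesized or given up. A vector model ranks them by an inner product between embeddings of the offer and of the demand. We ask whether the second method can replace the first.

We consider advertisements made of $k$ number restrictions, in random marketplaces where offers miss or exceed each requirement by log-uniform amounts. The embeddings are arbitrary, but are fixed before the marketplace is drawn. Dimension $2^k$ suffices to classify offers by any yes/no rule on the set of fulfilled requirements, however large the numbers are. We prove that ranking behaves differently. For every fixed dimension, once the range of the numbers is large enough, the expected $R_{norm}$ of a vector model against the logic-based ranking is at most $3/4+O(k^{-1/2})$ when each requirement is met with probability $1/2$. The constant $3/4$ is optimal. When that probability is drawn uniformly from $[1/3,2/3]$ and is hidden from the model, the bound falls to $1/2+O(k^{-1/4})$, where $1/2$ is the score of a random ordering.

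A multi-vector model whose size depends only on $k$ ranks the same offers perfectly. This gives a separation between single-vector and multi-vector retrieval that is unbounded in the dimension and holds on average.

## 1. Introduction

A user of an electronic marketplace seldom finds an offer that meets every requirement. Dividing the offers into acceptable and unacceptable ones is then of little help, since the user needs to know which to try first. Di Noia, Di Sciascio, and Donini (2007) gave this ordering a basis in Description Logics (DLs). Concept Abduction finds what must be hypothesized about a compatible offer, Concept Contraction finds what must be given up in an incompatible one, and the size of the answer serves as a penalty.

The competing method is the Vector Space Model, which maps advertisements to vectors and ranks by cosine similarity. Di Noia et al. compared both methods with human judgments, using the measure $R_{norm}$ of Bollmann et al. (1985). This measure is $1$ for a perfect ordering and $1/2$ on average for a random one. Their system scored between $0.79$ and $0.91$, and the vector model between $0.41$ and $0.48$.

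That experiment tested one embedding, based on term frequencies. Embeddings are now learned, and one may suspect that a good enough embedding makes the reasoner unnecessary. The question behind the experiment therefore remains: can *any* vector model reproduce the logic-based ranking, at least approximately?

We show that no model of fixed dimension can, if numbers are unbounded. The failure occurs for conjunctions of $k$ number restrictions, with no ontology. We assume nothing about how vectors are computed, except that the two encoders are chosen before the marketplace is drawn. The results are the following.

- **An additivity law** (Theorem 1). Let offers miss or exceed requirements by log-uniform amounts, over a range that is large in terms of $k$ and the dimension. Consider offers meeting $a$ and $b$ requirements, with $a,b$ in a window of width $w$ inside $[k/4,3k/4]$. The average preference of a vector model for the first over the second is $A(a)-A(b)+O(w/k)$, for some function $A$.
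- **The best achievable $R_{norm}$** (Theorem 2). In such marketplaces, for large $k$, it is $3/4+o(1)$ if each requirement is met with probability $1/2$. It is $1/2+o(1)$ if this probability is uniform in $[1/3,2/3]$ and hidden from the model.
- **Explicit bounds for ranking without errors** (Theorem 3 and Proposition 2). For two requirements, the necessary dimension grows at least linearly, and at most cubically, with the number of bits of the values.

The first two results are asymptotic. Our proof gives no estimate of the range of numbers at which they take effect.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 shows what vectors can do. Sections 5 and 6 prove the additivity law, and Section 7 evaluates vector models. Conclusions follow.

## 2. Related Work on Vector Models

Luan et al. (2021) used random projections to bound the dimension in which dense vectors can imitate a sparse ranking. Weller et al. (2025) proved that a fixed dimension limits the sets of documents that a model can return. They left open what happens when some mistakes are allowed. Jayaram (2026) and Jayaram et al. (2026) proved dimension lower bounds for approximating the *values* of multi-vector similarities, such as that of Khattab and Zaharia (2020). Agarwal et al. (2026) obtained an exponential separation for preserving an *order* without errors, by means of sign-rank. Arvanitakis et al. (2026) exhibited systems of comparisons on which accuracy collapses when the dimension is a small fraction of the one that realizes them.

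In these separations the lower bound is a finite function of the parameters of the richer model. In ours, a multi-vector model of fixed size defeats single-vector models of every dimension, and does so on average.

Classification is known to be easier than it looks. Boolean combinations of a fixed number of equality tests have bounded sign-rank (Hatami et al., 2022), and so does any fixed Hamming distance (Göös et al., 2025). Proposition 1 is an elementary fact of the same kind. It shows that Theorem 2 cannot be derived from the sign-rank of a threshold on the penalty.

Several of our tools are borrowed. Drawing two numbers that differ at a random scale is the standard way to make their comparison hard (Viola, 2015; Braverman & Weinstein, 2016). Lemma 1 is a weak form of the rank bound for perturbed identity matrices (Alon, 2009). Ramsey's theorem has been used to make a randomized procedure depend only on the order of its inputs, *e.g.*, by Alon et al. (2019). We rely on Kallenberg's (1992) extension of the Aldous–Hoover theorem on random arrays. The triangulation in Lemma 3 recalls the linear isoperimetric inequality for hyperbolic spaces (Gromov, 1987).

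## 3. Basics

### 3.1 Advertisements and Penalties

We use a small fragment of the DL $\mathcal{ALN}$. The concepts $(\geq n\ R)$ and $(\leq n\ R)$ describe objects with at least, and at most, $n$ fillers of the role $R$. Let $\mathbb N$ be the positive integers, and fix distinct roles $R_1,\dots,R_k$. For $x,y\in\mathbb N^k$, consider the offer and the demand

$$C_x=(\geq x_1\,R_1)\sqcap\dots\sqcap(\geq x_k\,R_k),\qquad D_y=(\geq y_1\,R_1)\sqcap\dots\sqcap(\geq y_k\,R_k).$$

The *pattern* of $(x,y)$ is the vector $\sigma\in\{\pm1\}^k$ with $\sigma_i=+1$ iff $x_i\geq y_i$. Its *level* is the number of entries $+1$.

The conjunction $C_x\sqcap D_y$ is satisfiable, so the two concepts form a *potential match*. The abduction algorithm of Di Noia et al. returns the conjuncts of $D_y$ with $x_i<y_i$. Their penalty is therefore $k$ minus the level.

**Example 1** A demand asks for at least 4 processors and at least 2 monitors. The offers $(4,2)$, $(1000,1)$ and $(3,1)$ have penalties $0$, $1$ and $2$. A surplus in one requirement does not compensate for a shortfall in another.

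### 3.2 Vector Models

**Definition 1** *A* vector model *of dimension $d$ is a score $s(x,y)=\langle u(x),v(y)\rangle$, where $u,v:\mathbb N^k\to\mathbb R^d$ are arbitrary maps. For each demand $y$, offers are ranked by decreasing score.*

Cosine similarity is the case of unit vectors. Ranking by Euclidean distance needs one more dimension. For any functions $\alpha,\beta$, the score $\alpha(y)s(x,y)+\beta(y)$ is a vector model of dimension $d+1$.

### 3.3 Scale-Free Marketplaces

**Definition 2** *Let $L\in\mathbb N$ be the* range. *A random demand $y$ is uniform in $\{4^L+1,\dots,2\cdot4^L\}^k$. A random offer with pattern $\sigma$ for $y$ is given by*

$$x_i=y_i+\sigma_i g_i,\qquad g_i=\lfloor 2^{U_i}+\rho_i\rfloor,$$

*where $U_i$ is uniform in $[0,L]$, $\rho_i$ is uniform in $[0,1)$, and all these variables are independent. A* marketplace of quality $\theta$ *consists of one random demand and of independent offers for it, in which each $\sigma_i$ is independently $+1$ with probability $\theta$.*

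Thus a gap $g_i\geq1$ is a log-uniform amount, randomly rounded. All numbers have at most $2L+2$ bits. We write $\Pr_\sigma$ for the law of $(x,y)$ with pattern $\sigma$, and $\Pr_a$ when $\sigma$ is uniform among the patterns of level $a$.

For a model $s$, let

$$\Gamma(a,b)=\mathbb E\,\operatorname{sgn}\big(s(x,y)-s(x',y)\big),$$

where $x,x'$ are independent offers of levels $a,b$ for the same random demand $y$. Clearly $\Gamma(a,b)=-\Gamma(b,a)$ and $|\Gamma|\leq1$.

To compute $R_{norm}$, one considers the pairs of offers with different penalties. Let $\kappa$ be the fraction ordered correctly minus the fraction ordered wrongly. Then $R_{norm}=(1+\kappa)/2$. We take these fractions over the distribution of offers. The expected $R_{norm}$ at quality $\theta$ is then

$$R_s(\theta)=\frac12+\frac{\mathbb E\big[\Gamma(S,S')\operatorname{sgn}(S-S')\big]}{2\Pr[S\neq S']},\tag{1}$$

where $S,S'$ are independent binomial variables with parameters $k,\theta$.

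**Remark 1** If the demand is $(\leq y_1\,R_1)\sqcap\dots\sqcap(\leq y_k\,R_k)$, the contraction penalty of Di Noia et al. counts the indices with $x_i>y_i$. In a marketplace $x_i\neq y_i$, so this penalty equals the level. Replacing $s$ by $-s$ transfers Theorem 2 to this ranking as well.

## 4. What Vectors Can Do

Classification needs a dimension that depends only on $k$.

**Proposition 1** *For every $f:\{\pm1\}^k\to\{\pm1\}$ there is a vector model $s_f$ of dimension $2^k$ whose sign is $f(\sigma)$ on every pair with pattern $\sigma$.*

*Proof.* Let $K=2^{k+1}$ and $z_i=2(x_i-y_i)+1$. Put $s_f(x,y)=\sum_{\alpha\in\{\pm1\}^k}f(\alpha)K^{\langle\alpha,z\rangle}$. Each term is a function of $x$ times a function of $y$. The exponent is $\|z\|_1$ for $\alpha=\sigma$, and at most $\|z\|_1-2$ otherwise. Hence

$$s_f(x,y)=K^{\|z\|_1}\big(f(\sigma)+\epsilon\big)\quad\text{with }|\epsilon|\leq1/8.\tag{2}$$

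The claim follows. □

Ranking is possible if the dimension may grow with the numbers.

**Proposition 2** *For numbers of at most $B$ bits, some vector model of dimension $O(k^3B^3)$ correctly orders all pairs of offers with different penalties.*

*Proof.* Write all numbers with $B$ bits. Give $x$ the features $(i,\pi)$ such that $\pi0$ is a prefix of $x_i$. Give $y$ those such that $\pi1$ is a prefix of $y_i$. They share one feature with index $i$ if $x_i<y_i$, and none otherwise. So the penalty is an inner product of vectors of norm at most $\sqrt{kB}$.

There are at most $2^{kB+1}$ such vectors. By the lemma of Johnson and Lindenstrauss (1984), $n$ vectors of norm at most $1$ can be mapped to dimension $O(\varepsilon^{-2}\log n)$ while changing inner products by at most $\varepsilon$. Rescale, take $\varepsilon=1/(3kB)$, and negate the score. □

Ranking is also possible with several vectors. A *multi-vector model* assigns finite sets of vectors $P(x)$ and $Q(y)$ to the advertisements, and uses the score $\sum_{q\in Q(y)}\max_{p\in P(x)}\langle q,p\rangle$.

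**Proposition 3** *Some multi-vector model, with at most $k+1$ vectors in $\mathbb R^{k+1}$ per advertisement, correctly orders all pairs of offers in $\mathbb N^k$ with different penalties.*

*Proof.* Let $e_0,\dots,e_k$ be the standard basis and $K=2k$. For $1\leq i\leq k$, put

$$q_i=e_0+K^{2y_i}e_i,\qquad p_0=-e_0,\qquad p_i=-K^{-2x_i-1}e_i-\sum_{j\neq0,i}e_j.$$

Then $\max_j\langle q_i,p_j\rangle=\max\{-1,-K^{2(y_i-x_i)-1}\}$. This is $-1$ if $x_i<y_i$, and lies in $[-1/K,0)$ otherwise. So an offer of penalty $n$ has its score in $[-n-\frac12,-n]$. □

## 5. Bounded Ranges of Scores

By Proposition 1, the event that a score is positive can depend on the pattern in any way. We now show that the event that it lies in a given bounded interval is much more constrained. The only fact about finite dimension that we need is the following.

**Lemma 1** *Let $\varepsilon>0$. Suppose an $M\times M$ real matrix of rank at most $d$ has absolute values greater than $1+\varepsilon$ on the diagonal and at most $1$ elsewhere. Then $M\leq(3+2/\varepsilon)^d$.*

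*Proof.* Divide each column by its diagonal entry. In the maximum norm, the rows now lie in the unit ball of a space of dimension at most $d$. Their mutual distances are at least $r=\varepsilon/(1+\varepsilon)$. Comparing volumes of balls gives $M\leq(1+2/r)^d$. □

A random array $(X_J)$, indexed by the $m$-element subsets of $\mathbb N$, is *contractable* if $(X_{h(J)})$ has the same law for every strictly increasing $h:\mathbb N\to\mathbb N$. We use the following result.

**Representation Theorem** (Kallenberg, 1992; 2005, Ch. 7). *A contractable array with values in a finite set has the same law as $\big(F((\xi_I)_{I\subseteq J})\big)_J$, for some measurable function $F$. Here the $\xi_I$, indexed by the finite subsets of $\mathbb N$ including $\emptyset$, are independent and uniform in $[0,1]$. The arguments of $F$ are listed according to the positions that the elements of $I$ occupy in $J$.*

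**Lemma 2** *For all $k,d$ and $\varepsilon,\eta>0$, the following holds for all sufficiently large $L$. Let $\sigma^1,\dots,\sigma^t$ be obtained from a pattern $\tau$ by flipping pairwise disjoint nonempty sets of coordinates. Then every vector model $s$ of dimension $d$ satisfies*

$$\frac1t\sum_{l=1}^t\Pr\nolimits_{\sigma^l}\big[|s|\leq1\big]\ \leq\ \Pr\nolimits_\tau\big[|s|\leq1+\varepsilon\big]+\frac1t+\eta.$$

*Proof.* Suppose there are counterexamples for a sequence of ranges $L\to\infty$. Passing to a subsequence, we may assume that $t,\tau,\sigma^1,\dots,\sigma^t$ are fixed. We may also assume that the probabilities on the left converge to $f_1,\dots,f_t$, and the one on the right to $f_0$. We obtain a contradiction by proving

$$f_1+\dots+f_t\leq1+tf_0.\tag{3}$$

Fix an integer $M>(3+2/\varepsilon)^d$.

*Step 1: a random grid.* Independently for each $i$, draw $\omega_i$ uniformly from $(4^L,2\cdot4^L]$ and $U_i$ uniformly from $[0,L]$. Define $h:\mathbb N^k\to\mathbb N^k$ by

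$$h(p)_i=\lceil\omega_i+2^{U_i}p_i\rceil.$$

Fix $p,q$ that differ in every coordinate, and let $\sigma$ be their pattern. We claim that the total variation distance between the law of $(h(p),h(q))$ and $\Pr_\sigma$ tends to $0$.

Given $U_i$, adding $2^{U_i}q_i$ to $\omega_i$ changes its law by at most $q_i2^{-L}$. Multiplying $2^{U_i}$ by $|p_i-q_i|$ changes its law by at most $(\log_2|p_i-q_i|)/L$. So the law of $(h(p)_i,h(q)_i)$ approaches that of $(\lceil\omega_i+\sigma_i2^{U_i}\rceil,\lceil\omega_i\rceil)$. This is the law of $(x_i,y_i)$ in Definition 2, with the fractional part of $\omega_i$ supplying the random rounding. The claim follows by independence of the coordinates.

*Step 2: a contractable limit.* Call $(p,q)$ *admissible* if $p_i\neq q_i$ for all $i$, and $\max(p_i,q_i)<\min(p_{i+1},q_{i+1})$ for $i<k$. An admissible pair is determined by its pattern and by the set $J$ of its $2k$ coordinates.

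Color the pair *small* if $|s(h(p),h(q))|\leq1$, *large* if this value exceeds $1+\varepsilon$, and *middle* otherwise. Let $X_J$ list the colors of the $2^k$ admissible pairs with coordinate set $J$.

The space of such arrays is compact and metrizable, so their laws converge weakly along a subsequence. The limit has two properties.

(a) Each admissible pair with pattern $\sigma^l$ is small with probability $f_l$. Each one with pattern $\tau$ is large with probability $1-f_0$.

(b) Let $p^1,\dots,p^M,q^1,\dots,q^M$ be such that all pairs $(p^a,q^b)$ are admissible. The event that they are large for $a=b$ and small for $a\neq b$ has probability $0$.

Property (a) follows from Step 1, and (b) from Lemma 1. Both are preserved by weak limits, and by restriction to an infinite subset of $\mathbb N$ renumbered in increasing order.

For a given $n$, classify the $n$-element subsets of $\mathbb N$ by the law of the subarray they index, using finitely many classes of total variation diameter at most $1/n$. Ramsey's theorem gives an infinite set whose $n$-element subsets are all in one class. Restrict the array to this set, and take a weak limit point as $n\to\infty$. The result is contractable, and satisfies (a) and (b).

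*Step 3: latent variables.* Apply the Representation Theorem. For an increasing tuple $p$, let $\alpha_p$ list the $\xi_I$ with $\emptyset\neq I\subseteq\{p_1,\dots,p_k\}$.

The color of an admissible pair $(p,q)$ is a function of $\xi_\emptyset$, $\alpha_p$, $\alpha_q$, and the $\xi_I$ for which $I\subseteq J$ meets both tuples. This function depends only on the pattern.

Integrate out the last group of variables. Let $W_l(\xi_\emptyset,\alpha_p,\alpha_q)$ be the resulting probability that a pair with pattern $\sigma^l$ is small. Let $W_0$ be the probability that a pair with pattern $\tau$ is large. All these functions are defined on the same product of unit cubes. By (a),

$$\mathbb EW_l=f_l\quad(1\leq l\leq t),\qquad\mathbb EW_0=1-f_0.$$

*Step 4: exclusion.* We claim that, for distinct $l,l'\geq1$, the set

$$Z=\{W_0>0,\ W_l>0,\ W_{l'}>0\}$$

has measure zero. For $1\leq a,b\leq M$, define $p^a$ and $q^b$ by the following table, and then add $(4M+3)i$ to every $i$-th coordinate.

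| coordinate $i$ | $p^a_i$ | $q^b_i$ |
|---|---|---|
| flipped in $\sigma^l$ | $(2a+1)\tau_i$ | $2b\tau_i$ |
| flipped in $\sigma^{l'}$ | $(1-2a)\tau_i$ | $-2b\tau_i$ |
| any other | $a\tau_i$ | $-b\tau_i$ |

All $2Mk$ coordinates are distinct, and all pairs $(p^a,q^b)$ are admissible. The pattern is $\tau$ for $a=b$, $\sigma^l$ for $a<b$, and $\sigma^{l'}$ for $a>b$.

The lists $\alpha_{p^a},\alpha_{q^b}$ are independent. If $Z$ has measure $z>0$, repeated use of Jensen's inequality shows that all $M^2$ triples $(\xi_\emptyset,\alpha_{p^a},\alpha_{q^b})$ lie in $Z$ with probability at least $z^{M^2}$. Given $\xi_\emptyset$ and these lists, the $M^2$ colors are independent, because their remaining arguments are disjoint. So the event in (b) has positive probability. This contradiction proves the claim.

Hence, almost everywhere, either $W_0=0$ or at most one of $W_1,\dots,W_t$ is nonzero. In both cases $W_1+\dots+W_t\leq1+t(1-W_0)$. Integrating gives (3). □

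## 6. The Additivity Law

Lemma 2 will show that nearby levels give almost the same probability to every bounded interval of scores, provided the interval may be slightly enlarged. This does not make their score distributions close. For instance, a distribution spread over many orders of magnitude on the positive axis has this relation to its mirror image. We show that it does force their comparisons to add up.

For a compact interval $I$ of positive length, let $I^\varepsilon$ have the same center and be $1+\varepsilon$ times as long. For laws $\nu,\nu'$ on $\mathbb R$, put $\gamma(\nu,\nu')=\mathbb E\operatorname{sgn}(X-X')$, where $X\sim\nu$ and $X'\sim\nu'$ are independent.

**Lemma 3** *Let $n\in\mathbb N$, and let $\nu_1,\nu_2,\nu_3$ be finitely supported laws on $\mathbb R$ with no atom larger than $1/n$. Suppose that $\nu_i(I)\leq\nu_j(I^{1/n})+1/n$ for all $i,j$ and all compact intervals $I$ of positive length. Then*

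$$|\gamma(\nu_1,\nu_2)+\gamma(\nu_2,\nu_3)+\gamma(\nu_3,\nu_1)|\leq356/n.$$

*Proof.* We express the sum as the area of a polygon, and cut the polygon into small triangles.

Let $\mu=\nu_1+\nu_2+\nu_3$. Sweep its support from left to right, closing a cell as soon as its mass exceeds $3/n$. This gives consecutive bounded intervals $G_1,\dots,G_r$, with $r\leq n$ and $\mu(G_l)\leq6/n$, whose endpoints are not atoms. Add cells $G_0$ and $G_{r+1}$ of mass zero at the two ends, longer than all the others. Put

$$F_i(l)=\nu_i(G_0\cup\dots\cup G_l),\qquad P_l=\big(F_1(l)-F_3(l),\ F_2(l)-F_3(l)\big).$$

Then $P_0=P_{r+1}=0$.

Treating two points of the same cell as tied changes $\gamma(\nu_i,\nu_j)$ by at most $6/n$, and turns it into

$$\sum_{l=1}^{r+1}\big(F_i(l)F_j(l-1)-F_j(l)F_i(l-1)\big).$$

This expression is bilinear and antisymmetric in $F_i,F_j$. The cyclic sum in the statement is therefore within $18/n$ of $-\sum_{l=1}^{r+1}\det(P_{l-1},P_l)$.

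Call a pair $l<l'$ *visible* if every cell strictly between $G_l$ and $G_{l'}$ is at most as long as each of these two. We claim that then

$$\|P_l-P_{l'}\|_\infty\leq13/n.\tag{4}$$

This is clear if $l'=l+1$. Otherwise let $I$ be the closure of the union of the cells in between. Its length is at most $n$ times that of the shorter of $G_l,G_{l'}$. Hence $I^{1/n}\subseteq G_l\cup I\cup G_{l'}$. For all $i,j$ we get

$$\nu_i(I\cup G_{l'})\leq\nu_j(I\cup G_{l'})+\nu_j(G_l)+\nu_i(G_{l'})+\frac1n\leq\nu_j(I\cup G_{l'})+\frac{13}n.$$

Since $\nu_i(I\cup G_{l'})=F_i(l')-F_i(l)$, this proves (4).

For a visible pair, define

$$\Delta(l,l')=\sum_{j=l+1}^{l'}\det(P_{j-1},P_j)-\det(P_l,P_{l'}).$$

This is zero if $l'=l+1$. Otherwise let $G_m$ be a longest cell in between. Both $(l,m)$ and $(m,l')$ are visible, and

$$\Delta(l,l')=\Delta(l,m)+\Delta(m,l')+\det(P_m-P_l,\ P_{l'}-P_l).$$

By (4), the last term has absolute value at most $338/n^2$. By induction, $|\Delta(l,l')|\leq338(l'-l-1)/n^2$. The pair $(0,r+1)$ is visible, so $|\Delta(0,r+1)|\leq338/n$. Adding $18/n$ completes the proof. □

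**Theorem 1** *There is an absolute constant $c$ with the following property. For all $k,d$ there is $L_0$ such that, for every range $L\geq L_0$, every vector model of dimension $d$, and all levels $a_1,a_2,a_3\in[k/4,3k/4]$,*

$$|\Gamma(a_1,a_2)+\Gamma(a_2,a_3)-\Gamma(a_1,a_3)|\leq c\,\frac wk,\qquad\text{where }w=\max_{i,j}|a_i-a_j|.$$

For the logic-based ranking, the left-hand side equals $1$ whenever $a_1>a_2>a_3$.

*Proof.* The cases $w=0$ and $w>k/4$ are trivial if $c\geq12$. Otherwise let $t=\lfloor k/(4w)\rfloor$, so that $t\geq k/(8w)$.

*Removing ties.* Only finitely many offers and demands occur for a given $L$. Let $\zeta$ be an injective real function on the offers, small enough that adding $\pm\zeta(x)$ to the score preserves all strict comparisons. The function $\Gamma$ of $s$ is the average of those of $s+\zeta$ and $s-\zeta$. So, at the cost of one dimension, we may assume that distinct offers get distinct scores for every demand.

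Let $\nu^y_a$ be the law of $s(x,y)$, given $y$, for an offer of level $a$. A gap takes each value with probability at most $2/L$. Hence, for $L\geq2t$, no atom of $\nu_a^y$ exceeds $1/t$.

*Comparing two levels.* Let $a\neq b$ be among $a_1,a_2,a_3$. Draw $\tau$ uniformly at level $b$. It has at least $k/4\geq tw$ entries of each sign. Choose uniformly $t$ disjoint sets of $|a-b|$ coordinates, among the negative entries if $a>b$ and among the positive ones otherwise. Flipping any one of these sets gives a uniform pattern of level $a$.

Average Lemma 2 over these choices, with $\varepsilon=\eta=1/t$. For large $L$, every model $s'$ of dimension $d+2$ satisfies

$$\Pr\nolimits_a\big[|s'|\leq1\big]\leq\Pr\nolimits_b\big[|s'|\leq1+1/t\big]+2/t.\tag{5}$$

For each $y$, choose an interval $I_y$ that maximizes $\nu_a^y(I)-\nu_b^y(I^{1/t})$. The maximum exists, since the supports are finite. It is nonnegative, since $I$ may be far from them. Let $s'(\cdot,y)$ be $s(\cdot,y)$ followed by the affine map that sends $I_y$ onto $[-1,1]$. By (5), the expectation of the maximum is at most $2/t$.

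*Conclusion.* Let $\delta_y\leq1$ be the largest of these maxima over the at most six ordered pairs $(a,b)$. Then $\mathbb E\delta_y\leq12/t$. Lemma 3 applies to $\nu^y_{a_1},\nu^y_{a_2},\nu^y_{a_3}$ with $n=\lfloor1/\max(\delta_y,1/t)\rfloor$. It bounds their cyclic sum by $712(\delta_y+1/t)$ in absolute value.

Since $\Gamma(a,b)=\mathbb E_y\gamma(\nu_a^y,\nu_b^y)$, averaging over $y$ gives the bound $9256/t=O(w/k)$. Only finitely many values of $t$ arise, so one $L_0$ serves for all of them. □

## 7. Evaluation of Vector Models

### 7.1 Ranking on Average

In the next theorem, the constants hidden in $O(\cdot)$ are absolute. In particular they do not depend on $d$. The model may depend on $k$ and $L$.

**Theorem 2** *For all $k,d$ there is $L_0$ such that, in scale-free marketplaces of range $L\geq L_0$, every vector model $s$ of dimension $d$ satisfies:*

*(i) $R_s(1/2)\leq3/4+O(k^{-1/2})$;*

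*(ii) $\mathbb E_\theta R_s(\theta)\leq1/2+O(k^{-1/4})$, for $\theta$ uniform in $[1/3,2/3]$.*

*Moreover, (iii) one vector model of dimension $2^k$ has $R_s(1/2)\geq3/4-O(k^{-1/2})-O(k/L)$ for every $L$.*

*Proof.* We may assume that $k$ is large. For $\theta\in[1/3,2/3]$, the variable $S$ takes each value with probability $O(k^{-1/2})$. By (1),

$$R_s(\theta)=\tfrac12+\tfrac12E_\theta+O(k^{-1/2}),\qquad\text{where }E_\theta=\mathbb E\big[\Gamma(S,S')\operatorname{sgn}(S-S')\big].$$

Let $j_0$ be an integer within distance $1$ of $[k/3,2k/3]$. Put $A(a)=\Gamma(a,j_0)$ and $e(a)=c'|a-j_0|/k$, where $c'=\max(c,72)$. For all levels $a,b$,

$$|\Gamma(a,b)-A(a)+A(b)|\leq e(a)+e(b).\tag{6}$$

If $a,b\in[k/4,3k/4]$, this follows from Theorem 1. Otherwise the right-hand side is at least $3$. By the symmetry between $S$ and $S'$,

$$E_\theta\leq2\,\mathbb E\big[A(S)\operatorname{sgn}(S-S')\big]+2\,\mathbb Ee(S).\tag{7}$$

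(i) Take $\theta=1/2$ and $j_0=\lfloor k/2\rfloor$, so that $\mathbb Ee(S)=O(k^{-1/2})$. Let $m=\max_a(A(a)-e(a))-1/2$. From (6) and $\Gamma\leq1$ we get $|A(a)-m|\leq1/2+e(a)$ for all $a$.

Put $\varphi(a)=\mathbb E\operatorname{sgn}(a-S')$. Generate $S$ by applying its quantile function to a uniform $V\in[0,1]$. Then $\varphi(S)=\mathbb E[2V-1\mid S]$, and $|\varphi(S)-(2V-1)|=O(k^{-1/2})$. Hence

$$\mathbb E\varphi(S)=0,\qquad\tfrac12-O(k^{-1/2})\leq\mathbb E|\varphi(S)|\leq\tfrac12.\tag{8}$$

Now (7) gives

$$E_{1/2}\leq2\,\mathbb E\big[(A(S)-m)\varphi(S)\big]+2\,\mathbb Ee(S)\leq\tfrac12+O(k^{-1/2}).$$

(ii) First suppose that $\theta$ is uniform in all of $[0,1]$. Generate each of $S,S'$ by counting how many of $k$ fresh uniform points fall below $\theta$. Given $S=a$, the variable $\theta$ is distributed as the $(a+1)$-st smallest of $k+1$ uniform points.

Add one point to the sample that defines $S'$, and let $S''$ be the new count. By symmetry, $\Pr[S''\geq a+1\mid S=a]=1/2$. Since $S'\leq S''\leq S'+1$, each of the events $S'>a$ and $S'<a$ has conditional probability at most $1/2$. These two probabilities therefore differ by at most $\Pr[S'=a\mid S=a]$. For every function $B$ with $|B|\leq1$, it follows that

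$$\left|\int_0^1\mathbb E\big[B(S)\operatorname{sgn}(S-S')\big]\,d\theta\right|\leq\int_0^1\Pr[S=S']\,d\theta=O(k^{-1/2}).\tag{9}$$

Now cut $[1/3,2/3]$ into $\lceil k^{1/4}\rceil$ equal intervals. For one such interval $\Theta$, with center $\theta_0$, take $j_0=\lfloor k\theta_0\rfloor$. Then $\mathbb Ee(S)=O(k^{-1/4})$ for $\theta\in\Theta$.

Apply (9) to $B(a)=A(a)\mathbf 1[a/k\in\Theta]$. By Hoeffding's inequality, the indicators of $S/k\in\Theta$ and $\theta\in\Theta$ differ with probability at most $2\exp(-2k\operatorname{dist}(\theta,\partial\Theta)^2)$. The integral of this bound is $O(k^{-1/2})$. Therefore

$$\int_\Theta\mathbb E\big[A(S)\operatorname{sgn}(S-S')\big]\,d\theta=O(k^{-1/2}).$$

Integrating (7) over $\Theta$ and summing over the intervals gives $\int_{1/3}^{2/3}E_\theta\,d\theta\leq O(k^{-1/4})$.

(iii) Take $s_f$ from Proposition 1, with $f(\sigma)=+1$ iff the level of $\sigma$ is at least $k/2$. Consider two offers with patterns $\sigma,\sigma'$, whose gaps have sums $g,g'$. The exponent in (2) is $2g+\sum_i\sigma_i$.

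If $g>g'+k$, the difference of the two scores therefore has sign $f(\sigma)$. If $g'>g+k$, it has sign $-f(\sigma')$. These events are independent of the patterns, and the remaining case has probability $O(k/L)$. Thus

$$E_{1/2}=\mathbb E[f(\sigma)\varphi(S)]+O(k/L)=\mathbb E|\varphi(S)|+O(k/L),$$

and (8) completes the proof. □

**Remark 2** The model in (iii) only tells whether an offer is above or below the median level. Part (i) says that, asymptotically, no fixed dimension does better than this classifier. Part (ii) says that its advantage disappears when the median is unknown. The multi-vector model of Proposition 3 has $R_{norm}=1$ in all these marketplaces.

### 7.2 Ranking Without Errors

If no errors are allowed, two requirements suffice and the bound is explicit. The hypothesis below holds for any ranking that prefers an offer fulfilling a strictly larger set of requirements. It therefore also covers penalties with positive weights.

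**Theorem 3** *Let $k=2$, with values in $\{1,\dots,N\}$. Suppose that, for every demand, a vector model of dimension $d$ scores offers of level $2$ strictly above those of level $1$, and these strictly above those of level $0$. Then $d\geq\log_5\lfloor\sqrt N\rfloor-1$.*

*Proof.* Let $n=\lfloor\sqrt N\rfloor$, and suppose that $n>5^{d+1}$. Let $X$ be the union of the blocks

$$X_j=\big\{\big((j-1)n+l,\ (n-j)n+l\big):1\leq l\leq n\big\},\qquad1\leq j\leq n.$$

An offer and a demand from different blocks have level $1$. Inside a block, both coordinates increase with $l$.

Put $\hat u(x)=(u(x),1)$. Give the span of $\hat u(X)$ the norm whose unit ball is the convex hull of $\pm\hat u(X)$. Call a subset of $X$ *separated* if its vectors are at mutual distances greater than $1/2$. By comparing volumes, a separated set has at most $5^{d+1}$ elements. Let $Y$ be a maximal one. Some block $X_j$ is disjoint from $Y$.

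Fix a demand $y\in X_j$. After an affine change, its score is a linear functional $\ell$ of $\hat u(x)$ that is negative at level $0$, lies in $(0,1)$ at level $1$, and exceeds $1$ at level $2$. In particular $|\ell|\leq1$ on $\hat u(Y)$. Every vector of $\hat u(X)$ is within $1/2$ of $\hat u(Y)$. So $\|\ell\|\leq1+\|\ell\|/2$, that is, $\|\ell\|\leq2$.

If $x$ precedes $y$ in $X_j$, then for this demand the offer $x$ has level $0$ and the offer $y$ has level $2$. Hence $\ell(\hat u(y)-\hat u(x))>1$, and $\|\hat u(y)-\hat u(x)\|>1/2$. As $y$ was arbitrary, $X_j$ is separated. This contradicts $n>5^{d+1}$. □

## 8. Conclusion

We have shown that the distinction between classifying matches and ranking them, which motivated non-monotonic inferences in matchmaking, is also a limit of vector models. For $k$ number restrictions, every yes/no rule on the fulfilled requirements has a model of dimension $2^k$. Yet, for large $k$, no fixed dimension ranks appreciably better than chance in scale-free marketplaces of hidden quality and sufficiently large range.

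The result does not cover encoders that inspect the current marketplace. Propositions 2 and 3 give two further ways around it: a dimension that grows with the length of the numbers, and several vectors per advertisement.

The main open question is quantitative. For ranking two requirements without errors, the necessary dimension is polynomially related to the number of bits. We do not know whether a dimension polynomial in the number of bits is also necessary for beating chance.
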